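# A Reynolds Number Barrier for Segregated Preconditioners of the Two-Dimensional MAC Oseen Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the double saddle point problem (DSPP) with nonsymmetric diagonal blocks given by the central marker-and-cell (MAC) discretization of the Oseen equations in a square cavity, with viscosity $\nu$ and dyadic mesh size $h\le\nu$. A method is called *segregated* if it is built from exact scalar solves and translation-invariant local operations, with operator norms and coefficients bounded by some $M\ge 1/h$. This class contains the dimensional splitting, modified augmented Lagrangian, pressure convection–diffusion and least-squares commutator preconditioners, and inexact generalized shift-splitting preconditioners with a locally computed diagonal Schur approximation. We construct one bounded, divergence-free wind for which every segregated method needs at least $c\,\nu^{-1/2}/(\log(1/\nu)\log M)$ steps to halve the residual of the steady problem, for a suitable right-hand side. Polynomial lower bounds persist for fixed winds of any finite smoothness. For time steps $2\nu\le\Delta t\le1$ and $M$ polynomial in $1/h$, the optimal worst-case number of steps over bounded winds is $\sqrt{\Delta t/\nu}$, up to logarithmic factors.

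## 1. Introduction

Consider the double saddle point problem (DSPP)

$$
\mathcal B\,\mathbf u:=\begin{bmatrix}A&0&B^T\\0&D&C\\-B&-C^T&0\end{bmatrix}\begin{bmatrix}u_1\\u_2\\p\end{bmatrix}=\mathbf b,\tag{1.1}
$$

where $A$ and $D$ are nonsymmetric with positive definite symmetric parts. Such systems have many applications [7]. A principal one is the linearized Navier–Stokes, or Oseen, problem in the plane. There $u_1,u_2$ are the velocity components, $p$ is the pressure, and $A,D$ are convection–diffusion matrices.

Ahmad and Khatun [1] precondition (1.1) by the generalized shift-splitting (GSS) matrix $\Theta+\omega\mathcal B$, with $\Theta$ block diagonal. They report two or three GMRES iterations for Stokes flow in a cavity. The expensive step is a Schur complement solve, and they propose inexact variants that avoid it. They leave the spectral analysis of their relaxed preconditioners open for nonsymmetric diagonal blocks. This raises a basic question: once convection is present, can a bounded iteration count be achieved with solves for one scalar field at a time?

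Many preconditioners have this form. Examples are dimensional splitting (DS) [2], relaxed dimensional factorization (RDF) [3], the modified augmented Lagrangian (AL) preconditioner [6], and the pressure convection–diffusion (PCD) [17] and least-squares commutator (LSC) [10] preconditioners. Their dependence on the viscosity has been studied case by case, through eigenvalue bounds, fields of values and experiments [5, 11, 12]. Such results do not exclude a better combination of the same ingredients. The AL solvers that are nearly Reynolds-robust in experiments use multigrid for a coupled velocity system [4, 13].

General lower bounds are known for algorithms based on matrix–vector products [9, 18]. They concern specially constructed matrices and do not allow solves with the diagonal blocks. We know of no earlier lower bound for a discretized flow problem that applies to a whole class of methods with exact convection–diffusion solves.

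This paper gives such a bound for the central MAC scheme with dyadic $h\le\nu$ and the segregated methods of Section 2. The main contributions are as follows.

- We exhibit a trigonometric wind for which the coupled system carries a weakly damped wave at a wavenumber where all the scalar operators are uniformly invertible.
- We deduce that, for one fixed bounded wind, segregated methods need about $\nu^{-1/2}$ steps on the steady problem. For one fixed wind in $W^{r,\infty}$ they need about $\nu^{-1/(r+2)}$ steps. Both statements hold up to factors $\log(1/\nu)$ and $\log M$, even if all parameters are tuned at every step with knowledge of the solution.
- We transfer the bounds to preconditioned GMRES in exact arithmetic, losing only the logarithm of a condition number.
- For time steps $2\nu\le\Delta t\le1$, we match the lower bound up to logarithms using only Helmholtz and Poisson solves.

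The paper is organized as follows. Section 2 defines the problem and the methods. Section 3 contains the spectral analysis for a model wind, and Section 4 proves the lower bounds. Section 5 treats GMRES. Section 6 discusses the choice of $\Theta$ and proves the upper bound. Section 7 concludes.

**Notation.** The norm $\|\cdot\|_2$ is Euclidean or spectral, and $\|v\|_H^2=v^THv$. In estimates, $c$ and $C$ denote positive absolute constants that may change from line to line. Dot products of complex vectors are bilinear.

## 2. The Oseen DSPP and the class of segregated methods

On $\Omega=(0,1)^2$, consider

$$
\sigma u-\nu\Delta u+(w\cdot\nabla)u+\nabla p=f,\qquad \operatorname{div}u=0,\qquad u|_{\partial\Omega}=0.
$$

The wind $w$ is divergence-free with $|w|\le1$, so the Reynolds number is $1/\nu$. We have $\sigma=1/\Delta t$ for an implicit time step and $\sigma=0$ for steady flow. We assume

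$$
h=2^{-J}\le\nu\le\tfrac12,\qquad \sigma\ge0,\qquad \nu(1+\sigma)\le1,\tag{2.1}
$$

with $J$ an integer, and set

$$
\Lambda=\big(\nu(1+\sigma)\big)^{-1/2},\qquad \lambda=\nu\Lambda\ge h .
$$

The MAC scheme places $p$ at cell centers and $u_j$ at the interior faces normal to $e_j$. Define

$$
(\delta_jv)(x)=\frac{v(x+\frac h2e_j)-v(x-\frac h2e_j)}h,\qquad L=-\delta_1^2-\delta_2^2,
$$

$$
(Nv)(x)=\sum_{j=1}^2\frac{w_j(x+\frac h2e_j)\,v(x+he_j)-w_j(x-\frac h2e_j)\,v(x-he_j)}{2h}.
$$

Velocities are extended by zero. In (1.1), $A$ and $D$ are the operator $\sigma I+\nu L+N$ on the two velocity grids, while $B^T=\delta_1$ and $C=\delta_2$ act on pressures.

The matrix $N$ is skew-symmetric. Hence the null spaces of $\mathcal B$ and $\mathcal B^T$ consist of the constant pressures. A vector lies in $\operatorname{range}(\mathcal B)$ exactly when its pressure component has zero sum.

**Definition 2.1.** Let $M\ge1/h$. A real matrix $T$ with $\|T\|_2\le M$ is *admissible* if it is of one of the following types.

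(i) *Local operation.* It couples only unknowns at distance at most $\lambda$, possibly of different fields, and it is translation-invariant in the following sense. Let $q,q'$ be unknowns farther than $2\lambda$ from the walls. If a grid translation takes $q$ to $q'$, and takes the wind within distance $2\lambda$ of $q$ to the wind around $q'$, then it takes column $q$ of $T$ to column $q'$.

(ii) *Scalar solve.* It acts on one field and returns zero in the others. It satisfies $TEv=v$ for every $v$ that has zero sum and vanishes within distance $2h$ of the walls, where

$$
E=dI-\gamma_1\delta_1^2-\gamma_2\delta_2^2+\rho N,\qquad d,\gamma_1,\gamma_2\ge0,\qquad \gamma:=\gamma_1+\gamma_2\ge h|\rho|,\tag{2.2}
$$

for real constants with $1/M\le d+\gamma+|\rho|\le M$.

Type (ii) allows any boundary conditions, including the pseudoinverse of the Neumann Laplacian.

**Method 2.1 (segregated method with bound $M$).** Set $v_0=\mathbf b$. For $k=1,\dots,t$, with $t\ge1$, compute

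$$
v_k=T_k\sum_{i<k}c_{ki}v_i,\qquad\text{and return}\qquad \widehat{\mathbf u}=\sum_{i\le t}c_{t+1,i}v_i .
$$

Here each $T_k$ is admissible, and the coefficients are real with $\sum_i|c_{ki}|\le M$. The matrices and coefficients may otherwise depend in any way on $\mathcal B$ and $\mathbf b$.

**Remark 2.1.** With exact scalar solves, each of the following is applied in a bounded number of such steps.

- DS, RDF and modified AL need solves with $dI+A+\gamma B^TB$ and $dI+D+\gamma CC^T$.
- PCD and LSC need solves with $A$, $D$ and the pressure Laplacian.
- The inexact GSS preconditioners of [1] need solves with $\alpha P+\omega A$ and $\beta Q+\omega D$. These have the form (2.2) for $P\in\{I,A\}$ and $Q\in\{I,CC^T\}$. The remaining step is local if the diagonal Schur approximation is computed by a local translation-invariant rule.

Incomplete factorizations and multigrid cycles are in general not admissible.

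## 3. Spectral analysis for a model wind

In this section the grids are infinite and $h=2\pi/K$, with an integer $K\ge16$. The wind is

$$
w_*=\tfrac12(1+V,\,1-V),\qquad V=2\cos(x_1+x_2)+2\cos2(x_1+x_2).\tag{3.1}
$$

It equals $(\partial_2\psi_*,-\partial_1\psi_*)$ for $\psi_*=\frac12(x_2-x_1)+\sin(x_1+x_2)+\frac12\sin2(x_1+x_2)$. We reduce all operators to banded matrices of Fourier modes, in the spirit of Meshalkin and Sinai [20].

A *profile* is a grid function that depends only on $x_1+x_2$ modulo $2\pi$. On each grid, the functions $e^{im(x_1+x_2)}$ with $-K/2<m\le K/2$ form an orthonormal basis of the profiles for the mean-square norm $\|\cdot\|$. A *stencil operator* is an operator of finite range whose coefficients are profiles. Its *symbol* $T(\xi)=e^{-i\xi\cdot x}Te^{i\xi\cdot x}$ acts on profiles and is entire in $\xi\in\mathbb C^2$.

Write $\xi=(\theta+l,\theta-l)$. The symbol of $(\delta_1,\delta_2)$ multiplies mode $m$ by $i\mathbf s_m$, where

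$$
\mathbf s_m=\frac2h\Big(\sin\frac{h(m+\theta+l)}2,\ \sin\frac{h(m+\theta-l)}2\Big).
$$

The nonzero entries of $N(\xi)$ are

$$
N_{mm}=i\cos(hl)\,\frac{\sin (h(m+\theta))}h,\qquad N_{m+j,m}=i\cos \big(h(m+\theta+\tfrac j2)\big)\,\frac{\sin (hl)}h,\quad j=\pm1,\pm2 .\tag{3.2}
$$

Indices are read modulo $K$. Entries that wrap around acquire a factor of modulus one, which plays no role.

There is an absolute $\varepsilon_0>0$ such that, for $E$ as in (2.2) and complex $|\theta|,|l|\le\varepsilon_0$,

$$
|E_{mm}|\ge c\,(d+\gamma m^2+|\rho||m|)\quad(m\ne0),\qquad |E_{mm'}|\le C|\rho||l|\quad(m'\neq m).\tag{3.3}
$$

Indeed, at $\xi=0$ the term $|\rho||m|$ comes from (3.2) if $|m|\le K/4$, and from $\gamma m^2\ge h|\rho|m^2$ otherwise. Moving $\xi$ changes $E_{mm}$ by at most $C|\xi|(\gamma|m|+|\rho|)$.

Call a matrix $G$ with this band structure, indexed by $\mathbb Z/K\mathbb Z$ or by $\mathbb Z$, *dominant* if $G_{mm}\ne0$ and $|G_{mm'}|\le|G_{mm}|/8$ whenever $m\ne0$ and $m'\ne m$. Its block of nonzero modes is inverted by a Neumann series with ratio at most $1/2$. The Schur complement on mode zero is

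$$
\Sigma(G)=G_{00}+\sum_{k\ge1}(-1)^k\sum_{m_1,\dots,m_k\ne0}G_{0m_1}\prod_{i=1}^k\frac{G_{m_im_{i+1}}}{G_{m_im_i}},\qquad m_{k+1}=0 .\tag{3.4}
$$

The inner sum has at most $4^k$ nonzero terms, and $G$ has a nonzero null vector in $\ell^2$ exactly when $\Sigma(G)=0$. We take $\varepsilon_0$ small enough that $E(\xi)$ and the matrices in the next proof are dominant.

**Lemma 3.1.** *There are absolute constants $l_0\in(0,\varepsilon_0/2)$, $\theta_0\in(-l_0/2,0)$ and $\mu_0>0$ with the following property. Put $\xi^0=(\theta_0+l_0,\theta_0-l_0)$. If $h\le\nu$ and $\mu:=\sigma+\nu\le\mu_0$, then there are $\xi^*\in\mathbb C^2$ and a nonzero triple of profiles $\widetilde Y$ such that*

$$
\mathcal B^TY=0\quad\text{for } Y=e^{i\xi^*\cdot x}\widetilde Y,\qquad |\xi^*-\xi^0|\le C\mu .
$$

*Proof.* *Step 1: reduction to a stream function.* Let $F=\sigma I+\nu L-N$, the diagonal block of $\mathcal B^T$. Consider $G=-\sum_j\delta_jF\delta_j$ on the grid of cell vertices. Its symbol has entries

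$$
G_{mm'}=(\mathbf s_m\cdot\mathbf s_{m'})F_{mm'} .
$$

By (3.3), $|G_{mm}|\ge c|m|^3$ and $|G_{mm'}|\le C|l|m^2$ for $m\neq0$, $m'\ne m$. Thus $G(\xi)$ is dominant. As $\mu\to0$, its entries tend to those of $-2iG^0$, where

$$
G^0_{mm}=(m+\theta)\big((m+\theta)^2+l^2\big),\qquad G^0_{mm'}=l\big((m+\theta)(m'+\theta)+l^2\big)\quad(|m-m'|=1,2).
$$

Since $h\le\nu\le\mu$, Taylor expansion shows that corresponding entries in row $m$ differ by at most $C\mu(1+|m|)^5$ for $|m|\le K/4$. For $k\le K/8$, the $k$th terms of (3.4) for the two matrices therefore differ by at most $C\mu k^62^{-k}$. The terms with $k>K/8$ total at most $C2^{-K/8}\le C\mu$. Hence

$$
|\Sigma(G)+2i\,\Sigma(G^0)|\le C\mu\qquad(|\theta|,|l|\le\varepsilon_0).\tag{3.5}
$$

*Step 2: a nonzero real root.* Put $\theta=l^5\tau$ with $l>0$ small and $|\tau|\le4$. Then $G^0_{00}=l^7\tau+O(l^{15})$. For $m=\pm1,\pm2$,

$$
G^0_{0m}=G^0_{m0}=l^3+O(l^6),\qquad G^0_{mm}=m(m^2+l^2)+O(l^5).
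$$

In the term $k=1$ of (3.4), the leading contributions of $m$ and $-m$ cancel, leaving $O(l^9)$. The term $k=2$ is

$$
l^7\sum_{\substack{m,m'\in\{\pm1,\pm2\}\\|m-m'|\in\{1,2\}}}\frac1{m^2m'^2}+O(l^9)=3l^7+O(l^9),
$$

since four ordered pairs contribute $1/4$ and two contribute $1$. The $k$th term for $k\ge3$ is at most $C^kl^{k+5}$ in modulus. Thus

$$
\Sigma(G^0)=l^7\big(\tau+3+O(l)\big).
$$

Fix $l=l_0$ small. By Rouché's theorem there is exactly one zero, counted with multiplicity, in $|\tau+3|<1$. It is real because $G^0$ has real coefficients. Let $\theta_0\in(-4l_0^5,-2l_0^5)$ be the corresponding value of $\theta$.

*Step 3: the discrete wave.* The zero $\theta_0$ is simple. By (3.5) and Rouché's theorem, $\Sigma(G)$ has a zero $\theta^*$ with $|\theta^*-\theta_0|\le C\mu$. Put $\xi^*=(\theta^*+l_0,\theta^*-l_0)$. Then $G\phi=0$ for some $\phi=e^{i\xi^*\cdot x}\widetilde\phi\ne0$.

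For small $\mu_0$, the symbol $\delta_1(\xi^*)$ is invertible. So $u=(\delta_2\phi,-\delta_1\phi)$ is nonzero and discretely divergence-free. We can also solve $\delta_1q=Fu_1$ with $q$ equal to $e^{i\xi^*\cdot x}$ times a profile. The equation $G\phi=0$ reads $\delta_1Fu_2=\delta_2Fu_1$, which gives $Fu_2=\delta_2q$. Therefore $Y=(u,q)$ satisfies $\mathcal B^TY=0$. ∎

The next lemma shows that no scalar operator resonates near $\xi^0$.

**Lemma 3.2.** *There is an absolute $\varepsilon_1>0$ such that every nonzero $E$ of the form (2.2) satisfies*

$$
\|E(\xi)^{-1}\|\le\frac C{d+\gamma+|\rho|}\qquad\text{for all }\xi\in\mathbb C^2\text{ with }|\xi-\xi^0|\le2\varepsilon_1 .
$$

*Proof.* Normalize $d+\gamma+|\rho|=1$. For $|\theta|,|l|\le\varepsilon_0$, estimate (3.3) shows that the block of nonzero modes has a uniformly bounded inverse. Row and column zero are uniformly bounded. So $\Sigma(E(\xi))$ is analytic and uniformly bounded there. By Cauchy's estimates, it suffices to prove $|\Sigma(E(\xi^0))|\ge c$.

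Suppose instead that $\Sigma(E(\xi^0))\to0$ along a sequence of parameters and meshes. Choose $v$ with $v_0=1$ and $(E(\xi^0)v)_m=0$ for $m\ne0$. Since $N(\xi^0)$ is skew-Hermitian and both components of $\xi^0$ are nonzero,

$$
\operatorname{Re}\Sigma(E(\xi^0))=\operatorname{Re}v^*E(\xi^0)v\ge d+c\gamma .
$$

Hence $d,\gamma\to0$, $|\rho|\to1$ and $h\le\gamma/|\rho|\to0$.

The series (3.4) converges uniformly, so along a subsequence we may pass to the limit term by term. We obtain $\Sigma(E^0)=0$ for the matrix with $E^0_{mm}=m+\theta_0$ and $E^0_{mm'}=l_0$ for $|m-m'|=1,2$. A null vector of $E^0$ is the Fourier series of a nonzero $2\pi$-periodic solution of

$$
v'+i(\theta_0+l_0V)v=0 .
$$

But $V$ has mean zero, so every solution is multiplied by $e^{-2\pi i\theta_0}\ne1$ over one period. This is a contradiction. ∎

## 4. Lower bounds for segregated methods

We show that admissible operations keep a wave packet of wavenumber $\xi^*$ inside its window, up to exponentially small errors. A vector confined to the window cannot remove the component of the residual along $Y$.

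Keep the setting of Section 3. Let $\ell$ be large, with $\ell|\operatorname{Im}\xi^*|\le1$, and put

$$
n=\lfloor\varepsilon_1\ell/80\rfloor-2,\qquad \eta=\frac{\ell}{20(n+2)}\ge\frac4{\varepsilon_1},\qquad Q_0=[-\ell,\ell]^2,\qquad Q=[-1.2\ell,1.2\ell]^2 .
$$

We use the classical cutoff built by repeated convolution [16, §1.3]. Let $g_1$ be the indicator of $[-1.05\ell,1.05\ell]$ convolved $n+2$ times with the uniform probability density on $[-\eta,\eta]$. Set $g(x)=g_1(x_1)g_1(x_2)$. Then $0\le g\le1$, $g=1$ on $Q_0$, and $g$ vanishes outside $[-1.1\ell,1.1\ell]^2$.

Write $g(x)=\int\widehat g(z)e^{iz\cdot x}dz$. From $|\widehat g_1(z_1)|\le\ell\min\{1,|\eta z_1|^{-n-2}\}$ we get

$$
\int_{\mathbb R^2}|\widehat g(z)|\Big(\frac{|z|}{\varepsilon_1}\Big)^ndz\le Cn^2\Big(\frac2{\varepsilon_1\eta}\Big)^n\le Cn^22^{-n}.\tag{4.1}
$$

Let $U$ be analytic on $\mathbb D=\{z\in\mathbb C^2:|z|\le\varepsilon_1\}$, with values in profiles or triples of profiles. Let $\|U\|_{\mathbb D}$ be its maximum norm and $U^{[n]}$ its Taylor polynomial of degree $n-1$ at zero. Define the packet

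$$
(\mathcal WU)(x)=e^{i\xi^*\cdot x}\int_{\mathbb R^2}\widehat g(z)\,e^{iz\cdot x}\,U^{[n]}(z)(x)\,dz .
$$

It is a combination of derivatives of $g$, so it is supported in $\operatorname{supp}g$. For a stencil operator $T$, write $TU$ for the function $z\mapsto T(\xi^*+z)U(z)$, and similarly for inverses.

**Lemma 4.1.** *Let $T$ be a stencil operator of range at most $2\pi$, with $\|T(\xi^*+z)\|\le\beta$ for $z\in\mathbb D\cup\mathbb R^2$. Then*

$$
\|T\,\mathcal WU-\mathcal W(TU)\|_2\le C\beta K^2\ell^4\,2^{-n}\|U\|_{\mathbb D}.
$$

*Proof.* The difference is given by the integral defining $\mathcal W$, with $U^{[n]}$ replaced by

$$
X(z)=T(\xi^*+z)U^{[n]}(z)-(TU)^{[n]}(z).
$$

By Cauchy's estimate on complex lines, the homogeneous part of $U$ of degree $k$ has norm at most $\|U\|_{\mathbb D}(|z|/\varepsilon_1)^k$. The same holds for $TU$ with an extra factor $\beta$. This gives

$$
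\|X(z)\|\le2n\beta\,\|U\|_{\mathbb D}\,(|z|/\varepsilon_1)^n\tag{4.2}
$$

for real $|z|\ge\varepsilon_1$ and for complex $|z|=\varepsilon_1$. Since $X$ vanishes to order $n$ at zero, Schwarz's lemma extends (4.2) to $\mathbb D$.

The values of a profile are at most $\sqrt K$ times its norm. The difference is supported in $Q$, which contains at most $C\ell^2K^2$ unknowns, and $|e^{i\xi^*\cdot x}|\le C$ there. Now apply (4.1). ∎

We return to the cavity.

**Theorem 4.1.** *Assume (2.1). Suppose that $w(x)=a\,w_*(\kappa(x-x_0))$ on a square $|x-x_0|_\infty\le R$ contained in $\Omega$, where $0<a\le1$, $\kappa\lambda\le2\pi$ and $2\pi/(\kappa h)$ is an integer. Put*

$$
\mu=\frac{\kappa\nu+\sigma/\kappa}{a}.
$$

*Then there is a nonzero $\mathbf b\in\operatorname{range}(\mathcal B)$ such that every segregated method with bound $M$ and $\|\mathbf b-\mathcal B\widehat{\mathbf u}\|_2\le\frac12\|\mathbf b\|_2$ takes*

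$$
t\ \ge\ c\,\frac{\min\{R\kappa,\ 1/\mu\}}{\log M}
$$

*steps.*

*Proof.* Put $\ell=c_0\min\{R\kappa,1/\mu\}$ with a small absolute $c_0\le1/2$. Since $t\ge1$, we may assume that $\ell$ exceeds any prescribed absolute constant.

*Step 1: rescaling.* Use the variable $\kappa(x-x_0)$. On the square, $\mathcal B$ becomes

$$
\kappa\operatorname{diag}(aI,aI,I)\;\mathcal B'\operatorname{diag}(I,I,I/a),
$$

where $\mathcal B'$ is the operator of Section 3 with parameters

$$
h'=\kappa h=2\pi/K,\qquad \nu'=\kappa\nu/a\ge h',\qquad \sigma'=\sigma/(a\kappa).
$$

Here $\sigma'+\nu'=\mu\le c_0/\ell$ is small. Lemma 3.1 therefore applies, with $|\xi^*-\xi^0|\le\varepsilon_1$ and $\ell|\operatorname{Im}\xi^*|\le Cc_0$. After rescaling its components, we obtain a solution $Y=e^{i\xi^*\cdot x}\widetilde Y$ of the transposed stencil equation of $\mathcal B$, with $\|\widetilde Y\|=1$.

On vectors supported in $Q$, every local operation acts as a stencil operator of range at most $2\pi$. Its symbol is bounded by $CK^2M$ on $\xi^*+(\mathbb D\cup\mathbb R^2)$. Every operator (2.2) keeps that form, with parameters $d,\kappa^2\gamma_1,\kappa^2\gamma_2,a\kappa\rho$, and the sum of their moduli lies between $M^{-C}$ and $M^C$. Also $K,\ell\le CM$.

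*Step 2: admissible operations preserve packets.* We claim that for each admissible $T$ and each $U$ there is $U'$ with

$$
\|U'\|_{\mathbb D}\le M^C\|U\|_{\mathbb D},\qquad \|T\,\mathcal WU-\mathcal WU'\|_2\le M^C2^{-n}\|U\|_{\mathbb D}.\tag{4.3}
$$

For a local operation, this is Lemma 4.1.

For a scalar solve, take $U'=E^{-1}U$ in the relevant field and zero in the others. By Lemma 3.2, $U'$ is analytic and obeys the first bound. That lemma also applies to $L$, so we can form

$$
v=L\,\mathcal W(L^{-1}U').
$$

This vector has zero sum and is supported in $Q$, so $TEv=v$. Apply Lemma 4.1 to $L$ and to $EL$. It shows that both $v-\mathcal WU'$ and $Ev-\mathcal WU$ have norm at most $M^C2^{-n}\|U\|_{\mathbb D}$. Since $\|T\|_2\le M$, (4.3) follows.

*Step 3: the right-hand side.* The function $|Y|^2$ is a profile times $e^{-2\operatorname{Im}\xi^*\cdot x}$. The ratio of the areas of $Q_0$ and $Q$ is $1/1.44>2/3$. So for small $c_0$ and large $\ell$,

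$$
\|Y1_{Q_0}\|_2^2\ge\tfrac23\|Y1_Q\|_2^2,\qquad \|Y1_Q\|_2^2\ge12 .
$$

Split $Y$ into real and imaginary parts. After replacing $Y$ by $-iY$ if necessary, the vector $y=(\operatorname{Re}Y)1_Q$ satisfies

$$
\|y1_{Q_0}\|_2^2\ge\tfrac12\|y\|_2^2+1 .\tag{4.4}
$$

Regard $\widetilde Y$ as a constant function on $\mathbb D$, so that $\mathcal W\widetilde Y=gY$. Define, field by field,

$$
\mathbf b=\operatorname{Re}\,L\,\mathcal W(L^{-1}\widetilde Y).
$$

Each component has zero sum, so $\mathbf b\in\operatorname{range}(\mathcal B)$. Lemma 4.1 gives $\|\mathbf b-gy\|_2\le M^C2^{-n}$.

In particular $\mathbf b\ne0$ once $n\ge C\log(1/h)$, by (4.4) and this estimate with $M=1/h$. For smaller $n$ the theorem follows from $t\ge1$ with any nonzero right-hand side.

*Step 4: stagnation.* All matrices and coefficients in Method 2.1 are real. Induction with (4.3) gives

$$
\widehat{\mathbf u}=\operatorname{Re}\mathcal WU+e,\qquad \|\mathcal Be\|_2+\|\mathbf b-gy\|_2\le\epsilon:=M^{C(t+1)}2^{-n}.
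$$

The packet and its image under $\mathcal B$ are supported in $Q$, and $\operatorname{Re}Y$ solves the transposed equation. Hence $y^T\mathcal B\operatorname{Re}\mathcal WU=0$.

Next, $y^T(gy)\ge\|gy\|_2^2$ because $0\le g\le1$, and $y^T(gy)\ge\frac12\|y\|_2^2$ by (4.4). Therefore

$$
\|\mathbf b-\mathcal B\widehat{\mathbf u}\|_2\ge\frac{y^T(gy)}{\|y\|_2}-\epsilon\ge\frac{\|gy\|_2}{\sqrt2}-\epsilon .
$$

We also have $\|gy\|_2\ge1$ and $\|\mathbf b\|_2\le\|gy\|_2+\epsilon$. If $\epsilon\le1/10$, the residual thus exceeds $\frac12\|\mathbf b\|_2$.

So $\epsilon>1/10$, which means $C(t+1)\log M\ge n\log2-\log10$. Since $n\ge c\ell$, the theorem follows. ∎

Placing many such squares in the cavity gives winds that do not depend on $\nu$.

**Theorem 4.2.** *In each case below there is one compactly supported, divergence-free wind with $|w|\le1$, independent of $\nu,\sigma,h$, with the following property. For all parameters satisfying (2.1) and the stated restriction on $\sigma$, there is a nonzero $\mathbf b\in\operatorname{range}(\mathcal B)$ for which every segregated method with bound $M$ needs at least $c\,\Gamma/\log M$ steps to halve the residual.*

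1. *For a bounded wind and any $\sigma$:* $\ \Gamma=\dfrac{(\nu(1+\sigma))^{-1/2}}{\log(1/\nu)}$.
2. *For a wind in $W^{r,\infty}$, with $r\ge1$ any given integer, and $\sigma=0$:* $\ \Gamma=\dfrac{\nu^{-1/(r+2)}}{\log(1/\nu)}$.
3. *For a $C^\infty$ wind and $\sigma=0$:* $\ \Gamma=\exp\big(c\sqrt{\log(1/\nu)}\big)$.

*Proof.* Choose disjoint open squares of side $1/(4j)$, $j\ge1$, with centers $x^{(j)}$, inside a compact subset of $\Omega$. For example, place those with $2^i\le j<2^{i+1}$ in one row of height $2^{-i-2}$. Put $R_j=1/(16j)$ and $\kappa_j=2\pi2^j$. Let $\chi$ be smooth, equal to one on $[-1,1]^2$, and supported in $(-2,2)^2$. Define

$$
\psi(x)=\sum_{j\ge1}\frac{a_j}{\kappa_j}\,\chi\Big(\frac{x-x^{(j)}}{R_j}\Big)\,\psi_*\big(\kappa_j(x-x^{(j)})\big),\qquad w=(\partial_2\psi,-\partial_1\psi),
$$

with $w=0$ outside the squares.

Since $R_j\kappa_j\ge c$, derivatives of $w$ of order $k$ on square $j$ are bounded by $C_ka_j\kappa_j^k$. In the three cases take $a_j=a$, $a_j=a2^{-rj}$ and $a_j=a2^{-j^2}$, respectively, with a small absolute $a$. This gives $|w|\le1$ and the stated regularity.

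Theorem 4.1 applies to square $j$ whenever $2^j\le1/\lambda$, because $2^{-j}/h$ is then an integer. Moreover $R_j\kappa_j\ge c2^j/j$. We choose $j$ as follows.

1. Take the largest $j$ with $2^j\le1/\lambda$. Then $\mu\le C/\Lambda$, $2^j\ge\Lambda/2$ and $j\le C\log(1/\nu)$.
2. Take the largest $j$ with $2^{(r+2)j}\le1/\nu$. Then $1/\mu\ge c2^j$.
3. Take the largest $j$ with $2^{j^2+2j}\le1/\nu$. Again $1/\mu\ge c2^j$.

In each case $2^j\le1/\lambda$ and $\min\{R_j\kappa_j,1/\mu\}\ge c\Gamma$. If no $j\ge1$ qualifies, then $\Gamma$ is bounded and the claim follows from $t\ge1$. ∎

## 5. Consequences for preconditioned GMRES

GMRES places no explicit bound on its coefficients. The next result shows that a bound on the conditioning is enough.

**Theorem 5.1.** *Take the wind, $\mathbf b$ and $\Gamma$ from Theorem 4.2. Suppose that $v\mapsto\mathcal P^{-1}v$ is a segregated method with $k$ steps and bound $M$, whose matrices and coefficients do not depend on $v$. Suppose also that the singular values of $\mathcal B\mathcal P^{-1}$ on $\operatorname{range}(\mathcal B)$ lie in $[1/M,M]$. Then GMRES with preconditioner $\mathcal P$ and zero initial guess needs, in exact arithmetic, at least*

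$$
\frac{c\,\Gamma}{k\log M}
$$

*iterations to halve $\|\mathbf b-\mathcal B\widehat{\mathbf u}\|_2$.*

*Proof.* Left and right preconditioning search the same space, and right preconditioning minimizes the true residual. So it suffices to treat the latter. Let $t$ be the first iteration at which the residual is halved, and let $h_{ij}$ be the Arnoldi coefficients.

The rectangular Hessenberg matrix at step $j$ has singular values at least $1/M$. Suppose $h_{j+1,j}<1/(8M)$. Then its square part has singular values at least $7/(8M)$. The Galerkin iterate at step $j$ then has residual at most $\|\mathbf b\|_2/7$, which forces $j\ge t$. Hence $h_{j+1,j}\ge1/(8M)$ for all $j<t$.

Furthermore, $|h_{ij}|\le M$ and $t\le3/h^2$. In the Arnoldi basis scaled to norm $\|\mathbf b\|_2$, the final coefficient vector has norm at most $2M$. The whole computation is therefore a segregated method with at most $Ckt$ steps and bound $M^C$. Apply Theorem 4.2. ∎

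**Remark 5.1.** Consider DS, RDF or modified AL with exact scalar solves and parameters between $h^{C}$ and $h^{-C}$. Each is a product of boundedly many block triangular factors of polynomially bounded norm that preserve zero pressure sum. The symmetric parts of their diagonal blocks are bounded below by a power of $h$. Also $\|\mathcal B^+\|_2\le h^{-C}$, by the proof of Theorem 6.1 below.

Theorem 5.1 thus applies with $k=O(1)$ and $\log M=O(\log(1/h))$. For the bounded wind, $\sigma=0$ and $h$ comparable to $\nu$, these methods need at least $c\,\nu^{-1/2}/\log^2(1/\nu)$ iterations for every such choice of parameters.

**Remark 5.2.** The exact GSS preconditioner and its relaxed variants behave differently. Let $\mathcal B$ be nonsingular with $\mathcal B+\mathcal B^T\succeq0$, and let $\Theta\succeq0$. The eigenvalues of $\omega(\Theta+\omega\mathcal B)^{-1}\mathcal B$ are $1/(1+\zeta/\omega)$, where $\zeta$ runs over the eigenvalues of $\Theta^{1/2}\mathcal B^{-1}\Theta^{1/2}$. Since $\operatorname{Re}\zeta\ge0$, they lie in the disc $|z-\frac12|\le\frac12$ and cluster at one as $\omega\to\infty$, whether or not $A$ and $D$ are symmetric. This is consistent with Theorem 5.1, because an exact Schur complement solve is not an admissible operation.

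## 6. Discussion on the selection of $\Theta$ and a matching upper bound

Let $H=\sigma I+\nu L$ act on both velocity components. Set $\mathbf B=[B\ \ C^T]$, $L_p=\mathbf B\mathbf B^T$ and $S=\mathbf BH^{-1}\mathbf B^T$. Pressures are restricted to have zero sum. Define

$$
Z=\nu I+\sigma L_p^{-1},\qquad \Lambda_0=1+\frac{2}{\sqrt{\nu(\sigma+\nu)}},\qquad \Theta=\operatorname{diag}\big(H,\ \Lambda_0^{-2}Z^{-1}\big).
$$

Here $Z$ is the Cahouet–Chabard approximation [8]. Preconditioning the Oseen problem through its symmetric velocity part goes back to Golub and Wathen [15]. The argument for the following lemma is that of [19], adapted to the MAC grid.

**Lemma 6.1.** $\frac12Z\preceq S^{-1}\preceq CZ$.

*Proof.* We have $f^TS^{-1}f=\min\{\|u\|_H^2:\mathbf Bu=f\}$. Every feasible $u$ satisfies $\|u\|_2^2\ge f^TL_p^{-1}f$ and $2u^TLu\ge\|f\|_2^2$. This gives the left inequality.

For the right inequality, scale the grid norms to match $L^2$, and view $f$ as piecewise constant. Put $v=\mathbf B^TL_p^{-1}f$, so that $\|v\|^2$ is the scaled value of $f^TL_p^{-1}f$. Integration by parts against the Raviart–Thomas field with face values $v$ gives $\|f\|_{(H^1)'}\le C\|v\|$. Also $h\|f\|\le C\|v\|$.

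For mean-zero $f\in L^2(\Omega)$, Bogovskii's operator [14] provides $\widetilde u\in H_0^1(\Omega)^2$ with

$$
-\operatorname{div}\widetilde u=f,\qquad \|\nabla\widetilde u\|\le C\|f\|,\qquad \|\widetilde u\|\le C\|f\|_{(H^1)'} .
$$

Let $u$ consist of the face averages of its normal components. Then $\mathbf Bu=f$. The trace and Poincaré inequalities on cells give

$$
\|\delta_ju\|\le C\|f\|,\qquad \|u\|\le C(\|\widetilde u\|+h\|\nabla\widetilde u\|)\le C\|v\| .
$$

Inserting this $u$ in the minimum proves the right inequality. ∎

**Theorem 6.1.** *Assume (2.1) and $|w|\le1$. For every $\mathbf b\in\operatorname{range}(\mathcal B)$ and $0<\varepsilon<1$, a segregated method with bound $h^{-C}$ reduces the residual by the factor $\varepsilon$ in at most $C\Lambda_0\log\frac1{h\varepsilon}$ steps. Its only solves are with $H$ and $L_p$.*

*Proof.* Let $m_j$ be the average over the two points $x\pm\frac h2e_j$. Then $N=\frac12\sum_j(m_jw_j\delta_j+\delta_jw_jm_j)$. Since $L\succeq I$,

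$$
|v^TNu|\le\tfrac12\sum_j\big(\|v\|_2\|\delta_ju\|_2+\|\delta_jv\|_2\|u\|_2\big)\le(\Lambda_0-1)\|u\|_H\|v\|_H .
$$

Change variables so that $H=I$ and $S=\mathbf B\mathbf B^T=I$. The velocity block $\mathbf A$ then has symmetric part $I$ and norm at most $\Lambda_0$. Suppose $\mathbf Au+\mathbf B^Tp=f_1$ and $-\mathbf Bu=f_2$. Write $u=u_0-\mathbf B^Tf_2$ with $\mathbf Bu_0=0$. Testing the first equation with $u_0$ gives $\|u_0\|_2\le\|f_1\|_2+\Lambda_0\|f_2\|_2$. It follows that

$$
\|u\|_2\le\|f_1\|_2+2\Lambda_0\|f_2\|_2,\qquad \Lambda_0^{-1}\|p\|_2\le2\|f_1\|_2+2\Lambda_0\|f_2\|_2 .
$$

With Lemma 6.1, this places the singular values of $\Theta^{-1/2}\mathcal B\Theta^{-1/2}$ in $[c,C\Lambda_0]$. Chebyshev iteration on

$$
\Theta^{-1}\mathcal B^T\Theta^{-1}\mathcal B\,\mathbf u=\Theta^{-1}\mathcal B^T\Theta^{-1}\mathbf b
$$

therefore halves the $\Theta^{-1}$-norm of the residual in $C\Lambda_0$ iterations. Each iteration is a bounded number of admissible steps, with norms and coefficients at most $h^{-C}$. The $\Theta^{-1}$-norm and the Euclidean norm agree up to a factor $h^{-C}$, which gives the stated count. ∎

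**Corollary 6.1.** *Assume (2.1), and let $\sigma=1/\Delta t$ with $2\nu\le\Delta t\le1$. Let $M=h^{-C_1}$ for a sufficiently large absolute $C_1$. Let $t_{\rm opt}$ be the least number of steps in which segregated methods with bound $M$ can halve the residual, in the worst case over divergence-free $|w|\le1$ and $\mathbf b\in\operatorname{range}(\mathcal B)$. Then*

$$
\frac{c}{\log^2(1/h)}\sqrt{\frac{\Delta t}{\nu}}\ \le\ t_{\rm opt}\ \le\ C\log(1/h)\sqrt{\frac{\Delta t}{\nu}} .
$$

*Proof.* In this range, $\Lambda$ and $\Lambda_0$ are both comparable to $\sqrt{\Delta t/\nu}$. Apply Theorems 4.2(1) and 6.1. ∎

## 7. Concluding remarks

For the central MAC discretization of the two-dimensional Oseen problem, no segregated method with polynomially bounded operators and coefficients has a step count independent of the Reynolds number. This holds even for one fixed smooth wind. The obstruction is a wave of the coupled system at a wavenumber where every scalar solve acts locally. For $2\nu\le\Delta t\le1$ and bounded winds, the optimal count is $\sqrt{\Delta t/\nu}$ up to logarithms. In that range, exact convection–diffusion solves improve the worst case by at most logarithmic factors.

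The results are asymptotic. The constants are small and have not been optimized, so the theorems do not predict iteration counts at moderate Reynolds numbers. For steady flow with bounded winds, a gap remains between the exponents $1/2$ and $1$ proved here. Finite element discretizations, three-dimensional flow and inner solvers without translation invariance are left for future work.
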